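\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{Immune networks: a short proof of parallel retrieval at medium load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Associative networks with strongly diluted patterns can recall many patterns at once, which makes them natural models of the adaptive immune system. Agliari, Annibale, Barra, Coolen and Tantari derived their retrieval phase diagram for $N$ spins and $P\sim N^\delta$ patterns, with $\delta<1$. We give a short and complete proof of that result. First, we justify the mean-field formula for the free energy. Second, we show by one trigonometric inequality that, at every local minimum of the free energy, all $P$ overlaps have comparable size. This yields the phase diagram at all noise levels, with no ansatz on the overlaps. Finally, we obtain the amplitude and the free energy of the symmetric states from one summation formula.
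\end{abstract}

\section{Introduction}

An immune system has to fight several pathogens at the same time. In its statistical mechanical description, T-clones are Ising spins and each B-clone stores a pattern of cytokine signals. The T-clones then interact as the neurons of a Hopfield network do, except that most pattern entries are blank. Recalling one pattern therefore leaves most spins free to recall others \cite{multi}. The main result of Agliari, Annibale, Barra, Coolen and Tantari \cite{AABCT} says how far this goes. With $N$ spins, $\alpha N^\delta$ patterns and a fraction $cN^{-\gamma}$ of nonblank entries, recall sets in at the noise level $T_c=c$. Below it, all patterns are recalled if $\delta\le\gamma$, whereas the recall amplitudes vanish if $\gamma<\delta<1$.

The derivation in \cite{AABCT} replaces averages over sites by averages over patterns, reduces the saddle-point equations to \emph{symmetric} states (those whose nonzero overlaps all have the same size), and compares these states by means of Bessel function identities. The comparison is analytical at zero noise and numerical otherwise. The closest later work is that of Bartolucci and Annibale \cite{BA}. They derive dynamical equations for $\delta<1/2$ and study linear stability, finding that symmetric states become unstable at low noise when patterns interfere. Parallel recall with multi-state neurons is studied in \cite{BEG}. We know of no earlier rigorous proof of the full phase diagram.

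To decide whether every pattern is recalled, one does not need to solve the saddle-point equations. Our argument runs as follows.
\begin{itemize}
\item The interference that a pattern feels from the others has a positive characteristic function, and the derivative of $\tanh$ has a positive Fourier transform.
\item The stationarity condition for one pattern and the stability condition for another are therefore integrals against the same positive weight. Comparing the integrands shows that no overlap can be much smaller than another.
\item The total size of the overlaps is easy to bound on both sides. Hence each one is of order $(1+N^{\delta-\gamma})^{-1/2}$.
\end{itemize}
This takes the place of the scaling analysis, the symmetric ansatz and the energy comparison of \cite{AABCT}, and it needs no eigenvalue computation.

Several ingredients are borrowed. The mean-field functional and the Bessel law of the interference come from \cite{AABCT}. The stability coefficients and the characteristic function of the interference for general overlaps appear in \cite{BA}. The dilution threshold $1/3$ visible in our inequality was found for special states in \cite{BA} and, for restricted Boltzmann machines, in \cite{DFF}. Comparing sums of independent symmetric variables through a Fourier integral is familiar from Haagerup's work on the Khintchine inequality \cite{Haagerup}. For undiluted patterns the free energy at $P=o(N)$ was determined in \cite{Koch,ST}. We follow the usual strategy \cite{BG} of comparing a random functional with its mean, here by symmetrization and contraction \cite{LT,MZ}.

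Section 2 defines the model and states the theorem, and Section 3 proves it. Section 4 applies the same Fourier formula to the high load equations of \cite{AABCT}, and Section 5 concludes. The appendix, which the theorem does not need, transfers the phase diagram to typical spin configurations.

\section{Statistical mechanical setting}

\subsection{The model}

Fix $\alpha,c,\beta>0$ and $\gamma,\delta\in(0,1)$. There are $N$ T-clones, with states $\sigma_i=\pm1$, and $P$ B-clones, where $P/N^\delta\to\alpha$. (These numbers are $N_T$ and $N_B$ in \cite{AABCT}.) Put
\[
p=cN^{-\gamma},\qquad b=\beta c,\qquad \|\bm\|^2=p\sum_{\mu=1}^P m_\mu^2\quad(\bm\in\R^P),
\]
and take $N$ so large that $p\le1/4$ and $P\ge2$. The cytokine variables $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. The overlaps and the Hamiltonian are
\[
m_\mu(\bsigma)=\frac1{Np}\sum_i\xi_i^\mu\sigma_i,\qquad
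\mathcal H(\bsigma)=-\frac1{2N^{1-\gamma}}\sum_{i,j,\mu}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j=-\frac{cN}2\|\bm(\bsigma)\|^2,
\]
and $Z=\sum_{\bsigma}e^{-\beta\mathcal H(\bsigma)}$. Let $\bxi$ have the law of $\bxi_i=(\xi_i^1,\dots,\xi_i^P)$, so that $\E(\bxi\cdot\bm)^2=\|\bm\|^2$. The mean-field free energy is $-\beta^{-1}(\log2+\Phi)$, where
\[
\Phi(\bm)=\E\log\cosh(b\,\bxi\cdot\bm)-\frac b2\|\bm\|^2 .
\]
A \emph{state} is a critical point of $\Phi$. It is \emph{stable} if it is a local maximum of $\Phi$. We write $M_0$ for the Curie--Weiss magnetization, the largest root of $m=\tanh(bm)$; it is positive exactly when $b>1$.

\subsection{The retrieval theorem}

\begin{theorem}\label{main}
\emph{(i) Free energy.} $\E\,\big|N^{-1}\log Z-\log2-\max\Phi\big|=O(\sqrt{P/N})$.

\smallskip\noindent
\emph{(ii) Phase diagram.} If $b\le1$, the only state is $\bm=0$. If $b>1$, every stable state has $m_\mu\ne0$ for all $\mu$. Moreover, as $N\to\infty$, uniformly over stable states and over $\mu$:
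\begin{description}
\item[\quad$\delta<\gamma$:] $|m_\mu|\to M_0$;
\item[\quad$\delta=\gamma$:] eventually $M_-\le|m_\mu|\le M_+$, for constants $0<M_-\le M_+<M_0$;
\item[\quad$\delta>\gamma$:] $m_\mu\to0$.
\end{description}
In any state, at most $N^\gamma/(c\varepsilon^2)$ patterns have $|m_\mu|\ge\varepsilon$.

\smallskip\noindent
\emph{(iii) Symmetric states.} Let $b>1$ and $1\le K\le P$. There is exactly one state $(m,\dots,m,0,\dots,0)$ with $K$ entries $m>0$, and it has $m^2\le1/(Kp)$. If $Kp\to\lambda\in[0,\infty)$, then $m$ tends to the unique positive root $M_\lambda$ of
\begin{equation}\label{amp}
m=\sum_{k\in\Z}\pi_k\tanh\big(bm(1+k)\big),\qquad \pi_k=e^{-\lambda}I_k(\lambda),
\end{equation}
where $I_k$ is the modified Bessel function. The value of $\Phi$ tends to $F(\lambda,M_\lambda)$, where
\[
F(\lambda,m)=\sum_{k\in\Z}\pi_k\log\cosh(bmk)-\tfrac12b\lambda m^2 .
\]
As $\lambda$ grows, $M_\lambda$ strictly decreases and $F(\lambda,M_\lambda)$ strictly increases. As $b\downarrow1$, $M_\lambda^2\sim3(b-1)/(1+3\lambda)$. As $\beta\to\infty$, the amplitude tends to $\pi_0+\pi_1$ and the free energy to $-\frac12c\lambda(\pi_0+\pi_1)^2$, and both limits strictly decrease in $\lambda$.
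\end{theorem}

These statements contain the conclusions of Section 4 of \cite{AABCT}, where $K=\phi N^\gamma$ corresponds to $\lambda=c\phi$. By (iii), the free energy of a symmetric state falls as $\phi$ grows. This drives $\phi$ to $\alpha$ when $\delta=\gamma$, and to infinity, with vanishing amplitude, when $\delta>\gamma$. Part (ii) gives the same three regimes without assuming symmetry.

\section{Medium storage regime: proof of parallel retrieval}

\subsection{The order parameter equations}

Let $Y_\mu=\sum_{\nu\ne\mu}\xi^\nu m_\nu$ be the interference on pattern $\mu$, and put
\[
R_\mu=\E\tanh\big(b(m_\mu+Y_\mu)\big),\qquad D_\mu=b\,\E\sech^2\big(b(m_\mu+Y_\mu)\big).
\]
Averaging over $\xi^\mu$ and using the symmetry of $Y_\mu$ gives
\begin{equation}\label{der}
\partial_\mu\Phi=bp\,(R_\mu-m_\mu),\qquad \partial_\mu^2\Phi=bp\,(D_\mu-1).
\end{equation}
So states satisfy $R_\mu=m_\mu$, and stable states also satisfy $D_\mu\le1$. By the same symmetry,
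\begin{equation}\label{w}
R_\mu=\E\,w(m_\mu,Y_\mu),\qquad
w(a,y)=\frac{\tanh b(a+y)+\tanh b(a-y)}2=\frac{\sinh 2ba}{\cosh 2ba+\cosh 2by}.
\end{equation}
For $a>0$, the function $w(a,y)$ decreases strictly in $|y|$ from the value $\tanh(ba)$. Every state therefore has $|m_\mu|\le\tanh(b|m_\mu|)$. Multiplying $m_\mu=R_\mu$ by $pm_\mu$ and summing, as in \cite{AABCT}, also gives $\|\bm\|^2=\E[\bxi\cdot\bm\,\tanh(b\,\bxi\cdot\bm)]\le\|\bm\|$. Thus every state obeys
\begin{equation}\label{apriori}
|m_\mu|\le M_0,\qquad\|\bm\|\le1 .
\end{equation}
This proves the first and last assertions of (ii), and the bound $m^2\le1/(Kp)$ in (iii). Finally, $\log\cosh u\le|u|$ gives
\begin{equation}\label{coer}
\Phi(\bx)\le b\|\bx\|-\tfrac b2\|\bx\|^2\le b-\tfrac b4\|\bx\|^2\qquad(\bx\in\R^P),
\end{equation}
so $\Phi$ attains its maximum $\Phi^*\in[0,b]$.

\subsection{Computation of the free energy}\label{sec:free}

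Write $L(u)=\log\cosh(bu)$ and $\eta=\sqrt{P/N}$, and set
\[
\Phi_N(\bx)=\frac1N\sum_iL(\bxi_i\cdot\bx)-\frac b2\|\bx\|^2,\qquad
\Delta=\sup_{\bx}\big[\,|\Phi_N(\bx)-\Phi(\bx)|-\eta\|\bx\|^2\big].
\]
With independent uniform signs $\epsilon_i$, we have
\begin{align*}
\E\sup_{\bx}\big[\pm(\Phi_N-\Phi)(\bx)-\eta\|\bx\|^2\big]
&\le\E\sup_{\bx}\Big[\frac2N\sum_i\epsilon_iL(\bxi_i\cdot\bx)-\eta\|\bx\|^2\Big]\\
&\le\E\sup_{\bx}\Big[\frac{2b}N\sum_i\epsilon_i\,\bxi_i\cdot\bx-\eta\|\bx\|^2\Big]=\frac{b^2P}{N\eta}=b^2\eta .
\end{align*}
For the first step, write $\Phi$ as an average over an independent copy $\bxi_i'$ of the patterns, move that average outside the supremum, multiply each symmetric difference $L(\bxi_i\cdot\bx)-L(\bxi_i'\cdot\bx)$ by $\epsilon_i$, and split the supremum in two. The second step is contraction \cite{LT,MZ}, one sign at a time. Indeed, $L$ is $b$-Lipschitz, so for any functions $B$ and $\ell$,
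\[
\E_\epsilon\sup\,[B+\epsilon L(\ell)]\le\tfrac12\sup_{\bx,\bx'}\big[B(\bx)+B(\bx')+b|\ell(\bx)-\ell(\bx')|\big]=\E_\epsilon\sup\,[B+\epsilon b\ell].
\]
The last step maximizes a quadratic. The suprema for the two signs $\pm$ are nonnegative (take $\bx=0$), so $\E\Delta\le2b^2\eta$.

Now fix the patterns, draw $\bsigma$ from the Gibbs measure, and form $\bx$ by adding to each $m_\mu(\bsigma)$ an independent centred Gaussian of variance $1/(bNp)$. Expanding the square and summing over $\bsigma$ shows that $\bx$ has density
\[
Z^{-1}2^N(bNp/2\pi)^{P/2}\,e^{N\Phi_N(\bx)} .
\]
As a mixture of Gaussian densities, this is at most $(bNp/2\pi)^{P/2}$. Evaluating it at a maximizer of $\Phi$ and using (\ref{apriori}), we get
\begin{equation}\label{lower}
Z\ge2^Ne^{N(\Phi^*-\eta-\Delta)} .
\end{equation}
In the other direction, (\ref{coer}) gives $\Phi_N\le(1-8\eta/b)\Phi+8\eta+\Delta-\eta\|\bx\|^2$. The Gaussian integral of the last term, with the prefactor $(bNp/2\pi)^{P/2}$, equals $(b/2\eta)^{P/2}=e^{O(N\eta)}$. Hence, for large $N$ and uniformly in $\varepsilon\in[0,1]$,
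\begin{equation}\label{upper}
Z\,\Prob\big(\Phi(\bx)\le\Phi^*-\varepsilon\big)\le2^Ne^{N(\Phi^*-\varepsilon+O(\eta)+\Delta)} .
\end{equation}
The case $\varepsilon=0$ and (\ref{lower}) prove (i).

\subsection{Retrieval at all noise levels below $T_c$}\label{sec:key}

The function $\sech$ is the characteristic function of the density $\frac12\sech(\pi s/2)$. Let $t$ be $b$ times the sum of two independent variables with this density. Then $t$ has a positive density, $\sech^2(by)=\E_t\cos(ty)$, and $\E_tt^2=2b^2$. For any symmetric variable $W$ with characteristic function $\chi_W$, it follows that
\begin{equation}\label{fourier}
\E\sech^2b(a+W)=\E_t[\cos(ta)\chi_W(t)],\qquad
\E\tanh b(a+W)=ba\,\E_t[\sinc(ta)\chi_W(t)].
\end{equation}
Here $\sinc u=\sin u/u$, and the second formula comes from integrating the first in $a$.

A pattern entry has characteristic function $A(u)=1-p(1-\cos u)\in[\frac12,1]$. We use the classical Cusa--Huygens inequality $\sinc u\le(2+\cos u)/3$, which holds because $u-3\sin u/(2+\cos u)$ has derivative $(1-\cos u)^2/(2+\cos u)^2\ge0$. It gives
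\begin{equation}\label{cusa}
A(u)-\sinc u\ge(\tfrac13-p)(1-\cos u)\ge\tfrac1{12}(1-\cos u).
\end{equation}

Consider any nonzero vector $\bm$ with $\|\bm\|\le3$ and all $|m_\mu|\le3$; by (\ref{apriori}) this covers all nonzero states. Since $\Phi$ is even in each coordinate, we may take the entries nonnegative. Choose $\mu\ne\nu$ so that $a=m_\mu$ is the largest entry and $y=m_\nu$ the smallest. Let $\chi(t)\in[0,1]$ be the product of $A(tm_j)$ over $j\ne\mu,\nu$. By (\ref{fourier}),
\[
D_\nu-R_\mu/a=b\,\E_t\Big[\chi(t)\big\{\cos(ty)A(ta)-\sinc(ta)A(ty)\big\}\Big].
\]
The expression in braces equals
\[
\big[A(ta)-\sinc(ta)\big]-(1-\cos ty)\big[A(ta)-p\sinc(ta)\big],
\]
which by (\ref{cusa}) is at least $\frac1{12}(1-\cos ta)-t^2y^2$. For $|t|\le1/3$ we have $\chi(t)\ge1-t^2\|\bm\|^2/2\ge1/2$ and $1-\cos ta\ge t^2a^2/3$. Therefore
\begin{equation}\label{key}
D_\nu-R_\mu/a\ \ge\ 2b^3(\kappa a^2-y^2),\qquad
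\kappa=\frac{\E_t[\,t^2\mathbf 1_{|t|\le1/3}]}{144\,b^2}>0 .
\end{equation}
Also, $\sech^2u\ge1-u^2$ gives, for every $\bm$ including $\bm=0$,
\begin{equation}\label{size}
D_\nu\ge b-b^3(1+Pp)\,a^2 .
\end{equation}

Now let $b>1$ and let $\bm$ be stable. By (\ref{size}), $(1+Pp)a^2\ge(b-1)/b^3$. By (\ref{apriori}), $(1+Pp)y^2\le2$. The left side of (\ref{key}) is at most zero, so $y^2\ge\kappa a^2$. Together these give
\begin{equation}\label{two}
\frac{\kappa(b-1)}{b^3}\ \le\ (1+Pp)\,m_\mu^2\ \le\ \frac2\kappa\qquad\text{for every }\mu .
\end{equation}
Since $Pp\sim\alpha cN^{\delta-\gamma}$, the phase diagram follows.
\begin{description}
\item[\quad$\delta<\gamma$:] We have $\Prob(Y_\mu\ne0)\le Pp\to0$, so $m_\mu=\tanh(bm_\mu)+o(1)$. By (\ref{two}), $m_\mu$ stays away from zero. Hence $m_\mu\to M_0$.
\item[\quad$\delta=\gamma$:] By (\ref{two}), all $m_\mu$ exceed a constant $M_->0$. With probability tending to $\rho=\alpha ce^{-\alpha c}$, exactly one term of $Y_\mu$ is nonzero, and then $|Y_\mu|\ge M_-$. By (\ref{w}),
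\[
m_\mu\le(1-\rho)\tanh(bm_\mu)+\rho\,w(m_\mu,M_-)+o(1).
\]
So $\tanh(bm_\mu)-m_\mu$ eventually exceeds a positive constant, which gives $m_\mu\le M_+<M_0$.
\item[\quad$\delta>\gamma$:] By (\ref{two}), every $m_\mu$ is of order $N^{(\gamma-\delta)/2}$ and tends to zero.
\end{description}
This proves (ii).

\subsection{Symmetric states and their noise distribution}

By (\ref{der}), the vector in (iii) is a state exactly when
\[
m=R(m):=\E\tanh\big(bm(1+S)\big),\qquad S=\xi^2+\dots+\xi^K .
\]
If $Kp\to\lambda$, the characteristic function $A(u)^{K-1}$ of $S$ tends to $e^{-\lambda(1-\cos u)}=\sum_k\pi_ke^{iku}$; this identity is the generating function of the $I_k$. We treat the law at finite $K$ and its limit together.

Put $d_k=\Prob(S=k)-\Prob(S=k+1)$. Then $d_k\ge0$ for $k\ge0$. Indeed, this holds for $S=0$, and adding one term to $S$ replaces $d_k$ by $(1-p)d_k+\frac p2(d_{k-1}+d_{k+1})$, where $d_{-1}=-d_0$. Moreover $d_0>0$, since $d_0$ is the mean over a period of $1-\cos u$ times the positive characteristic function. Pairing $k$ with $-1-k$ gives, for $h$ of at most linear growth,
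\begin{equation}\label{pair}
\E\,h(S)=\sum_{k\ge0}d_k\,h(k)\qquad\text{whenever }h(-1-k)=-h(k).
\end{equation}

Write $\tau(s)=\tanh(bms)$. Since $\E\tau(S)=0$, formula (\ref{pair}) yields
\begin{equation}\label{R}
R(m)=\sum_{k\ge0}d_k\,[\tau(k)+\tau(k+1)] .
\end{equation}
So $R$ is strictly concave for $m\ge0$. It is bounded, with $R(0)=0$ and $R'(0)=b>1$. Hence $R(m)-m$ has exactly one positive zero, and its derivative there is negative. Because of this sign change, pointwise convergence of $R$ implies convergence of the zero, which gives (\ref{amp}). On the symmetric vectors, (\ref{der}) shows that
\[
\Phi=\E L\big(m(\xi^1+S)\big)-\tfrac12bKp\,m^2=bKp\int_0^m(R(s)-s)\,ds .
\]
The second moments of $S$ are bounded, so we may pass to the limit. Thus $\Phi\to F(\lambda,M_\lambda)$ at the state, and
\begin{equation}\label{F}
F(\lambda,m)=b\lambda\int_0^m(R(s)-s)\,ds .
\end{equation}

From now on $S$ has the limit law. Differentiating its characteristic function gives $\partial_\lambda\pi_k=\frac12(\pi_{k-1}+\pi_{k+1})-\pi_k$. For even $f$ of at most linear growth, (\ref{pair}) then gives
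\[
\partial_\lambda\E f(S)=\E[f(S+1)-f(S)]=\sum_{k\ge0}d_k\,[f(k+1)-f(k)] .
\]
Taking $f(k)=w(m,mk)$ shows that $\partial_\lambda R<0$, so $dM_\lambda/d\lambda<0$ by the implicit function theorem. Next take $f(k)=L(mk)$. At $m=M_\lambda$ we have $\partial_mF=0$ and $m^2=mR(m)$, so (\ref{R}) gives
\begin{equation}\label{trap}
\frac d{d\lambda}F(\lambda,M_\lambda)=bM_\lambda\sum_{k\ge0}d_k\Big[\int_k^{k+1}\tau(s)\,ds-\frac{\tau(k)+\tau(k+1)}2\Big].
\end{equation}
This is positive, because a strictly concave function lies above its chords.

As $b\downarrow1$ we have $M_\lambda\le M_0\to0$. Since $\E(1+S)^3=1+3\lambda$, equation (\ref{amp}) reads $1=b-\frac13b^3(1+3\lambda)m^2+O(m^4)$. This gives the stated square-root onset.

\subsection{The zero noise limit}

As $\beta\to\infty$, $R(s)\to\E\,\mathrm{sgn}(1+S)=\pi_0+\pi_1$ for every $s>0$. Hence $M_\lambda\to\pi_0+\pi_1$, whose $\lambda$-derivative is $-(d_0+d_1)/2<0$. By (\ref{F}),
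\[
F(\lambda,M_\lambda)/\beta\to\tfrac12c\lambda(\pi_0+\pi_1)^2 .
\]
After division by $\beta$, the right side of (\ref{trap}) converges boundedly to $\frac12c(\pi_0+\pi_1)d_0>0$. Integrating in $\lambda$ shows that the limiting free energy strictly decreases. This completes the proof of Theorem \ref{main}. \qed

\medskip
The distinction between (ii) and (iii) is necessary. A symmetric state has $D_1\ge b\Prob(S=-1)\to b\pi_1$, so it is unstable for large $N$ once $b\pi_1>1$. This is the low noise instability found in \cite{BA}. For $\delta=\gamma$ and large $\beta$, the maximizers of $\Phi$ therefore have nonzero entries of unequal size, and the intermediate assertion in \cite{AABCT} that all solutions are symmetric fails. By (ii), the conclusion that all patterns are recalled is correct nonetheless.

\section{High storage regime: no replica-symmetric retrieval}

For $\delta=1$, the replica-symmetric equations of \cite{AABCT} include
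\[
m=\E\tanh b(m+W),\qquad 1-q=\E\sech^2(bW),\qquad W=mS+z\sqrt{\alpha r},
\]
where $S$ has the law $(\pi_k)$, $z$ is an independent standard Gaussian, and $r\ge0$. The associated free energy contains $\log[1-b(1-q)]$, so it is defined only for $b(1-q)<1$. But $\chi_W>0$, and for $m\ne0$ formula (\ref{fourier}) gives
\[
1=b\,\E_t[\sinc(tm)\chi_W(t)]<b\,\E_t\chi_W(t)=b(1-q).
\]
So there is no admissible retrieval solution at any positive noise level.

At zero noise, \cite{AABCT} reduces the question to an equation $\sqrt{2\alpha}=G(\Xi)$ with $\Xi>0$, and finds the sign of $G$ partly numerically. In terms of $S$, that function is
\[
G(\Xi)=\frac{\E\erf(\Xi(1+S))}\Xi-\frac2{\sqrt\pi}\,\E e^{-\Xi^2S^2}
=\frac2{\sqrt\pi}\int_0^1\E\big[e^{-\Xi^2(S+u)^2}-e^{-\Xi^2S^2}\big]\,du .
\]
If $g$ is a centred Gaussian of variance $2\Xi^2$, the integrand equals $\E_g[(\cos gu-1)\chi_S(g)]$, which is negative for $u>0$. Hence $G<0$, and again there is no retrieval solution.

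\section{Conclusions}

Parallel retrieval at medium load follows from inequality (\ref{key}): once one pattern is recalled, any pattern with a much smaller overlap is unstable. All patterns must then share the available spins. Their amplitudes remain finite if $\delta\le\gamma$ and vanish otherwise. The argument uses nothing about the topology of the network, so we have not revisited that part of \cite{AABCT}.

Two questions are left open here. For $\delta=\gamma$, the theorem covers every pattern in every stable state, but the transfer to typical spin configurations in the appendix allows $o(P)$ exceptions. For $\delta=1$, Section 4 concerns only the replica-symmetric equations, as does \cite{AABCT}, and makes no claim about the Gibbs measure.

\appendix
\section{Overlaps of typical configurations}

\begin{proposition}
Draw the patterns, and then draw $\bsigma$ from the Gibbs measure. For every $\varepsilon>0$, the following hold with probability tending to one.
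\begin{enumerate}
\item[(a)] If $\delta<\gamma$, every $|m_\mu(\bsigma)|$ is within $\varepsilon$ of $M_0$.
\item[(b)] If $\delta=\gamma$ and $b>1$, all but at most $\varepsilon P$ of the $|m_\mu(\bsigma)|$ lie in a compact subinterval of $(0,M_0)$ that depends only on $b$ and $\alpha c$.
\item[(c)] In the remaining cases, at most $\varepsilon N^\gamma$ of the $|m_\mu(\bsigma)|$ exceed $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Chernoff's bound and a union bound, with probability tending to one every pattern has $(1+o(1))Np$ nonblank entries.

(a) Call site $i$ private to $\mu$ if $\xi_i^\mu$ is its only nonblank entry. This has probability $p(1-p)^{P-1}\sim p$, so we may also assume that every pattern has $(1+o(1))Np$ private sites. Fix $\mu$ and condition on all spins except its $n$ private ones. This fixes the other overlaps, and $m_\mu(\bsigma)=s+o(1)$, where $s$ is the mean of $\xi_i^\mu\sigma_i$ over the private sites. Uniformly in the conditioning, the weight of $s$ is
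\[
\binom n{n(1+s)/2}e^{bNp\,m_\mu(\bsigma)^2/2}=e^{n[h(s)+bs^2/2+o(1)]},
\]
where $h(s)$ is the entropy of a sign with mean $s$. Since $h'=-\mathrm{artanh}$, the function $h(s)+bs^2/2$ is maximal exactly at $\pm M_0$. A deviation of $\varepsilon$ thus has probability exponentially small in $Np=cN^{1-\gamma}$. A union bound over $\mu$ proves (a).

(b), (c) Take $\bx$ as in Section \ref{sec:free} and put $\theta=\eta^{1/4}$. By (\ref{lower}), (\ref{upper}) and $\E\Delta=O(\eta)$, we have $\Phi(\bx)\ge\Phi^*-\theta^2$ with probability tending to one. Gaussian tail bounds let us also assume that all $|x_\mu|\le3$. As in the variational principles of Ekeland and Borwein--Preiss \cite{BP}, let $\bz$ maximize $\Phi(\bz)-\frac12b\theta\|\bz-\bx\|^2$. Comparison with $\bx$ gives $\|\bz-\bx\|^2\le2\theta/b$ and $\Phi(\bz)\ge-\theta^2$. By (\ref{coer}), $\|\bz\|\le3$ for large $N$. By (\ref{der}), at $\bz$ we have
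\[
R_\mu-z_\mu=\theta(z_\mu-x_\mu),\qquad D_\mu\le1+\theta .
\]
It follows that $|z_\mu|\le3$ and $|R_\mu-z_\mu|\le6\theta$. Let $a$ and $y$ be the largest and smallest $|z_\mu|$. Then (\ref{key}), (\ref{size}) and $\|\bz\|\le3$ give
\[
a(\kappa a^2-y^2)\le O(\theta),\qquad(1+Pp)a^2\ge(b-1-\theta)/b^3,\qquad Pp\,y^2\le9 .
\]
If $\delta=\gamma$ and $b>1$, then $a$, and hence $y$, stays away from zero. The argument for $M_+$ in Section \ref{sec:key} tolerates an $o(1)$ error in $R_\mu=z_\mu$, so it keeps $a$ away from $M_0$ from below. If $\delta>\gamma$, then $y\to0$ and hence $a\to0$. If $b\le1$, then $a\le\tanh(ba)+6\theta$ forces $a\to0$.

Finally, $\E\|\bx-\bm(\bsigma)\|^2=P/(bN)$, so $\|\bz-\bm(\bsigma)\|\to0$ in probability. For any fixed $\varepsilon'>0$, the number of $\mu$ with $|z_\mu-m_\mu(\bsigma)|>\varepsilon'$ is at most $\|\bz-\bm(\bsigma)\|^2/(p\varepsilon'^2)$, which is $o(N^\gamma)$ in probability. This proves (b) and (c).
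\end{proof}

\end{document}
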